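# FROM SHORT-TIME RESIDUALS TO INVARIANT MEASURES: CRITICAL WASSERSTEIN EXPONENTS FOR HYPERBOLIC FLOWS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Physics-supervised samplers are trained so that a short evolution barely changes their distribution. Their analysis bounds this change, the Wasserstein-2 invariance residual, but not the distance to an exactly invariant measure. We determine how much the first quantity says about the second. On a trapping region of a chaotic, transitive, uniformly hyperbolic attractor, residual $\varepsilon$ implies distance $O(\varepsilon^{2/3})$. No larger exponent holds for all such attractors, and a linear bound fails for every flow containing a hyperbolic horseshoe. If the attractor has entropy $h$, a single expansion rate $\lambda_u$, and a single contraction rate $\lambda_s$, the critical exponent is
$$\alpha(D)=\frac{2-e^{-(D-1)/2}}{3-2e^{-(D-1)/2}},\qquad D=1+\frac h{\lambda_u}+\frac h{\lambda_s}.$$
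Every smaller positive exponent holds and every larger one fails. For every volume-preserving Anosov flow in dimension three, the critical exponent is $(2e-1)/(3e-2)\approx0.7208$. The extremal samplers lie on periodic orbits whose itineraries form a priority code.

## 1 INTRODUCTION

Long-time averages of a chaotic simulation are integrals against an invariant measure. The Invariant Measure Generator (IMG) of Anonymous (2027) learns to sample such a measure by fitting a flow-matching model to short evolutions of its own output. Its main theorem bounds the residual $W_2(q,\mathcal P_tq)$ of the model distribution $q$ by a velocity-matching loss.

A zero residual means that $q$ is invariant. Training and solver errors leave a positive residual, and the constant in the IMG bound grows exponentially with $t$. This leaves a quantitative question: if the short-time residual is $\varepsilon$, how close must $q$ be to an invariant measure?

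Uniformly hyperbolic attractors, which Anonymous (2027) invoke when discussing measure selection, are a favorable case. Shadowing turns approximate orbits into true ones with linear error, so one might expect the answer $O(\varepsilon)$. For flows this is false. Shadowing also changes the speed along an orbit, and the cost of correcting the resulting density depends on how well long orbits can avoid their own past.

We make three contributions. **(1)** For every flow containing a hyperbolic horseshoe, we construct samplers whose distance to all invariant measures exceeds their residual by a polynomial factor. **(2)** We prove an upper bound with exponent above $2/3$ for every chaotic transitive hyperbolic attractor. **(3)** We show that the two exponents meet for attractors with constant rates and for volume-preserving Anosov flows in dimension three.

## 2 RELATED WORK

Stationarity is used as a training signal by the weak generative sampler (Cai et al., 2026) and by IMG. Kloeckner (2013) and Finamore et al. (2026) study measures that are invariant to first order in $W_2$ under a map. Boukhecham & Kloeckner (2023) prove Wasserstein stability of the physical measure under perturbations of an Anosov diffeomorphism. We consider arbitrary nearly invariant measures of a fixed flow.

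The closest results come from ergodic optimization. Lipschitz subactions exist for hyperbolic maps (Bousch, 2011) and hyperbolic flows (Su & Thieullen, 2022). By Kantorovich duality, they bound the $W_1$ distance to the invariant measures linearly in the short-time residual. Since $W_2^2\le CW_1$ on a bounded set, this gives exponent $1/2$ for our problem. We know of no better earlier exponent and no earlier obstruction to exponent $1$ for hyperbolic flows.

Our proofs borrow several ideas. Closing orbits at repeated words appears in Bressaud & Quas (2007). Charging an orbit for each departure from a periodic orbit appears in Yuan & Hunt (1999) and Contreras (2016). Our word estimates adapt the harmonic-sum bounds and constructions of priority encoding (Albanese et al., 1996) and harmonic broadcasting (Juhn & Tseng, 1997; Engebretsen & Sudan, 2002). Berkowitz & Kopparty (2016) use Gray codes to recover a position from a window.

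## 3 BACKGROUND

### 3.1 Invariance residuals

Let $\Phi^t$ be the flow of a $C^2$ vector field $F$ on a smooth submanifold $M\subseteq\mathbb R^d$, possibly $\mathbb R^d$ itself. Let $\mathcal X\subseteq M$ be compact and forward invariant. Write $\mathcal P_tq=(\Phi^t)_\sharp q$, and let $\mathcal I$ be the set of invariant probability measures on $\mathcal X$. Define
$$R(q):=\sup_{0\le t\le1}W_2(q,\mathcal P_tq),\qquad \mathcal E(q):=\inf_{\nu\in\mathcal I}W_2(q,\nu).$$
Up to constants, $R$ equals the root-mean-square residual over durations drawn from $\mathcal U(0,\Delta T)$. This follows from Eq. 18 of Anonymous (2027) and the triangle inequality.

Under Lipschitz and moment assumptions, their Theorem 1 and Eq. 23 give
$$R(q_\theta)^2\le C\,(C_{\rm FM}\mathcal L_{\rm FM}+\varepsilon_{\rm adv}^2).\tag{1}$$
Here $\mathcal L_{\rm FM}$ is the marginal velocity mismatch, $C_{\rm FM}$ depends on the model's Lipschitz constant, and $\varepsilon_{\rm adv}$ is the root-mean-square solver error.

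Constants $c,C>0$ may depend on the system and on fixed exponents. On a circle or cyclic group, $|s-t|$ denotes cyclic distance.

### 3.2 Hyperbolic sets

A *basic set* is a compact, invariant, transitive, locally maximal, uniformly hyperbolic set $\Lambda\subseteq\operatorname{int}_M\mathcal X$. We exclude equilibria and single periodic orbits. Thus $F\neq0$ on $\Lambda$, and the topological entropy $h$ of $\Lambda$ is positive. We call $\Lambda$ an *attractor* if $\Lambda=\bigcap_{t\ge0}\Phi^t(\mathcal X)$.

For the splitting $E^s\oplus\mathbb RF\oplus E^u$, the fastest and slowest expansion rates are
$$\lambda_u^\pm:=\pm\lim_{t\to\infty}\tfrac1t\log\max_\Lambda\|D\Phi^{\pm t}|_{E^u}\|.$$
The contraction rates $\lambda_s^\pm>0$ are defined by reversing time. Put
$$\underline D:=1+\frac h{\lambda_u^+}+\frac h{\lambda_s^+},\qquad \overline D:=1+\frac h{\lambda_u^-}+\frac h{\lambda_s^-}.$$
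Then $1<\underline D\le\overline D<\infty$. We say that $\Lambda$ has *constant rates* if these numbers coincide. Their common value $D$ is the usual entropy formula for dimension (cf. Young, 1982).

A *closed chain* is a map $x:\mathbb R/T\mathbb Z\to M$ made of orbit arcs of duration at least $1$, with jumps of size $e_j$ at times $t_j$. Closed orbits may be traversed more than once. Appendix C derives the following forms of standard results.

**Lemma 1 (Hyperbolic estimates).** *Let $\Lambda$ be a basic set.*

*(i) There is $\eta_0>0$ with the following property. If a closed chain stays within $\eta_0$ of $\Lambda$ and all $e_j\le\eta_0$, there are a closed orbit $\gamma$ in $\Lambda$ and an increasing piecewise affine homeomorphism $\phi$ between their time circles such that*
$$|x(t)-\gamma(\phi(t))|+|\phi'(t)-1|\le C\sum_je_je^{-c|t-t_j|}.\tag{2}$$

*(ii) Fix $0<\chi_s<\lambda_s^-$ and $0<\chi_u<\lambda_u^-$. There is $\eta_1>0$ with the following property. Let $\gamma$ be an orbit in $\Lambda$, and suppose $t_0,\dots,t_n$ satisfy $|\Phi^i(x)-\gamma(t_i)|\le r$ and $|t_{i+1}-t_i-1|\le r$, where $r\le\eta_1$. Then there are $|v_i|\le Cr$ with*
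$$|\Phi^i(x)-\gamma(t_i+v_i)|\le Cr\big(e^{-\chi_si}+e^{-\chi_u(n-i)}\big).$$

*(iii) For $0<h'<h$, there are arbitrarily large $\tau$ for which $\Lambda$ contains an invariant set conjugate to a suspension of the full shift on at least $e^{h'\tau}$ letters, with continuous roof at most $\tau$.*

## 4 METHOD

### 4.1 The critical exponent

Let $\alpha_*$ be the supremum of the exponents $\alpha\geq 0$ for which some $C$ satisfies $\mathcal E(q)\le CR(q)^\alpha$ for all probability measures $q$ on $\mathcal X$. Define
$$\beta(D):=\frac1{1-e^{-(D-1)/2}},\qquad \alpha(D):=\frac{1+\beta(D)}{2+\beta(D)}=\frac{2-e^{-(D-1)/2}}{3-2e^{-(D-1)/2}}.$$
As $D$ increases from $1$ to $\infty$, $\alpha(D)$ decreases from $1$ to $2/3$.

**Theorem 1 (Distance to invariance).** *Let $\Lambda$ be a basic set.*

*(a) For every $\alpha>\alpha(\underline D)$, there are probability measures $q_n$ on $\Lambda$ with $0<R(q_n)\to0$ and*
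$$\mathcal E(q_n)/R(q_n)^\alpha\to\infty.$$

*(b) If $\Lambda$ is an attractor and $0<\alpha<\alpha(\overline D)$, there is $C$ such that every probability measure $q$ on $\mathcal X$ satisfies*
$$\mathcal E(q)\le CR(q)^\alpha.$$

*Hence every attractor has $2/3<\alpha(\overline D)\le\alpha_*\le\alpha(\underline D)<1$. If it has constant rates, then $\alpha_*=\alpha(D)$.*

Part (a) requires no hyperbolicity outside $\Lambda$, although $\mathcal E$ compares $q_n$ with all invariant measures on $\mathcal X$. Appendix A gives the proof.

### 4.2 Close returns

The exponent comes from two competing costs. Perturb the uniform density on a closed orbit by a wave of amplitude $\varepsilon$ and wavelength $\ell$. Its residual is $O(\varepsilon)$. Flattening the wave along the orbit has squared transport cost of order $\varepsilon^2\ell^2$. Alternatively, the excess mass can circulate around nearly closed loops. If closing these loops costs $\ell^{-\beta}$ per unit duration, the squared cost is of order $\varepsilon\ell^{-\beta}$. Balancing the two gives exponent $(1+\beta)/(2+\beta)$. The next result identifies $\beta$.

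**Proposition 1 (Close returns and self-avoiding orbits).** *Let $\Lambda$ be a basic set.*

*(a) If $\beta>\beta(\underline D)$, there are $C$ and closed orbits $\gamma:\mathbb R/\ell\mathbb Z\to\Lambda$, with $\ell$ arbitrarily large, such that*
$$|s-t|\le C|\gamma(s)-\gamma(t)|+\ell^\beta|\gamma(s)-\gamma(t)|^2\quad\text{for all }s,t.\tag{3}$$

*(b) If $1<\beta<\beta(\overline D)$, there is $c_0>0$ such that the following holds for large $\ell$. Every orbit arc $\gamma:[0,\ell]\to\Lambda$ contains disjoint time intervals $[s_j,t_j]$, called loops, of total length at least $c_0\ell$, with*
$$|\gamma(s_j)-\gamma(t_j)|^2\le\ell^{-\beta}(t_j-s_j).\tag{4}$$
*Their lengths, mutual distances, and distances from $0$ and $\ell$ tend to infinity uniformly as $\ell\to\infty$.*

Appendix B proves this by coding orbits as words. An orbit avoids its past when every window of its word locates that window in time, with longer windows giving finer locations. A bit that must be readable from every window of length $k$ consumes $1/k$ bits per letter. The resulting harmonic sum produces the exponential in $\beta(D)$.

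## 5 RESULTS

### 5.1 Exact exponents

In dimension three, volume preservation can replace the assumption of constant rates.

**Corollary 1.** *Every $C^2$ Anosov flow preserving a smooth volume on a closed connected three-manifold $\mathcal X=M$ has $\alpha_*=(2e-1)/(3e-2)$.*

Appendix A.1 gives the proof. Table 1 lists examples. Its last row shows that $2/3$ is the largest exponent valid for all hyperbolic attractors, even when the constant may depend on the system.

Table 1: Critical exponents. Suspensions have constant roof.

| Flow | $D$ | $\alpha_*$ |
|---|---|---|
| Suspended solenoid, expansion $2$, contraction $1/4$ | $5/2$ | $\approx0.7433$ |
| Suspended cat map | $3$ | $\approx0.7208$ |
| Geodesic flow, any closed negatively curved surface | $3$ | $\approx0.7208$ |
| Geodesic flow, closed hyperbolic three-manifold | $5$ | $\approx0.6832$ |
| Suspended product of $m$ identical cat maps | $2m+1$ | $\downarrow2/3$ as $m\to\infty$ |

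Theorem 1(a) also applies to systems that are not uniformly hyperbolic. The deterministic Lorenz–63 system at its classical parameters has a geometric Lorenz attractor (Tucker, 2002), which contains hyperbolic horseshoes. It therefore has $\alpha_*<1$.

### 5.2 Consequences for self-consistency training

**Corollary 2.** *Let $M=\mathbb R^d$, let $\Lambda$ be an attractor, and assume the hypotheses of Eq. 1. Put $\varepsilon_{\rm out}^2=\int\operatorname{dist}(x,\mathcal X)^2\,dq_\theta$. For $0<\alpha<\alpha(\overline D)$, and in particular for $\alpha=2/3$,*
$$\mathcal E(q_\theta)\le\varepsilon_{\rm out}+C\big(C_{\rm FM}\mathcal L_{\rm FM}+\varepsilon_{\rm adv}^2+\varepsilon_{\rm out}^2\big)^{\alpha/2}.$$

*Proof.* Move each sample to a nearest point of $\mathcal X$. This moves $q_\theta$ by at most $\varepsilon_{\rm out}$ in $W_2$. Since the flow is Lipschitz, it changes $R$ by at most $C\varepsilon_{\rm out}$. Apply Eq. 1 and Theorem 1(b). ∎

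By Theorem 1(a), no argument using only the residual can raise the exponent above $\alpha(\underline D)$. Requiring a smooth density does not help, because $R$ and $\mathcal E$ are continuous in $W_2$.

**Solver error.** The measure in Eq. 5 below is exactly preserved by a solver that follows the correct orbit at relative speed $(1+\delta\cos\omega t)^{-1}$. Thus exact self-consistency under a solver with error $O(\delta)$ can leave a distance much larger than $\delta^\alpha$, for any $\alpha>\alpha(\underline D)$.

## 6 CONCLUSION

Near a hyperbolic attractor, a small short-time residual places a sampler close to an invariant measure, with an unavoidable loss in the exponent. For constant rates, the critical exponent is an explicit function of dimension. The same coding problem determines both the guarantee and the extremal examples.

## 7 LIMITATIONS AND FUTURE WORK

We do not decide whether the bound holds at the endpoint $\alpha_*$. For nonconstant rates outside Corollary 1, we only bracket $\alpha_*$. Our lower bounds concern the residual and solver error. We do not claim that training produces these examples, or that the dependence on $\mathcal L_{\rm FM}$ in Corollary 2 is optimal. The nearest invariant measure need not be the physical one. Our upper bound assumes deterministic, uniformly hyperbolic dynamics and so does not cover the benchmarks of Anonymous (2027).

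## A PROOF OF THEOREM 1

*Proof.* Part 1 proves (a), and Parts 2–4 prove (b). Since $F\ne0$ on $\Lambda$, we can fix $\zeta>0$ such that $|v|\le C|\Phi^v(y)-y|$ for $y\in\Lambda$ and $|v|\le\zeta$.

**Part 1: A density wave on a self-avoiding orbit is far from invariant.** Fix $\beta>\beta(\underline D)$ with $(1+\beta)/(2+\beta)<\alpha$. Take $\gamma$ from Proposition 1(a), with $\ell$ large. Set $a=\ell^{-\beta}$, $\omega=2\pi/\ell$, $\delta=a/\ell^2$, and
$$q:=\gamma_\sharp\big[(1+\delta\cos\omega t)\,dt/\ell\big].\tag{5}$$
The circle map $G_s(t)=t+(\delta/\omega)\sin\omega(t-s)$ sends the time density of $\mathcal P_sq$ to the uniform density. Also $G_s'\ge1/2$ and $|G_s-G_0|\le\delta s$. Coupling through $G_s^{-1}$ and $G_0^{-1}$ therefore gives $R(q)\le C\delta$.

Let $\nu\in\mathcal I$ and $W=W_2(q,\nu)$. Take an optimal coupling $(\gamma(S),Y)$, where $S$ has the time density in Eq. 5. The sequence $Y_n=\Phi^n(Y)$, $n\in\mathbb Z$, is stationary. Choose a nearest point $\gamma(t_n)$ to $Y_n$ by a fixed measurable rule, and put
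$$r_n=|Y_n-\gamma(t_n)|,\qquad \Delta_n=|t_{n+1}-t_n-1|.$$
Then $\mathbb Er_n^2\le W^2$. Since $\Phi^1$ is Lipschitz on $\mathcal X$, we have $|\gamma(t_n+1)-\gamma(t_{n+1})|\le C(r_n+r_{n+1})$. Equation 3 gives
$$\Delta_n\le C(r_n+r_{n+1})+C(r_n^2+r_{n+1}^2)/a.\tag{6}$$

We next bound $\mathbb Er_0$ by a second moment. Put $r_*=c_1\sqrt a$ for a small constant $c_1$. If $r_n,r_{n+1}\le r_*$, then Eq. 6 gives $\Delta_n\le\zeta$, and hence $\Delta_n\le Cr_*$. Thus, if $r_n\le r_*$ for all $|n|\le k$, Lemma 1(ii) yields $r_0\le Cr_*e^{-ck}$. Considering the nearest index at which $r_n>r_*$ gives
$$r_0\le r_0\mathbf 1\{r_0>r_*\}+Cr_*\sum_{n\in\mathbb Z}e^{-c|n|}\mathbf 1\{r_n>r_*\}.$$
If there is no such index, then $r_0=0$ and the inequality still holds. Stationarity and Markov's inequality give $\mathbb Er_0\le CW^2/r_*$. By Eq. 6, $\mathbb E\Delta_0\le CW^2/a$.

The function $f(t)=\sin(\omega(t-\tfrac12))/(2\sin(\omega/2))$ is $2$-Lipschitz and satisfies $f(t+1)-f(t)=\cos\omega t$. Since $\mathbb Ef(t_0)=\mathbb Ef(t_1)$,
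$$|\mathbb E\cos\omega t_0|=|\mathbb E[f(t_0+1)-f(t_1)]|\le CW^2/a.$$
Moreover, $|\gamma(S)-\gamma(t_0)|\le2|\gamma(S)-Y|$, so Eq. 3 gives $\mathbb E|S-t_0|\le CW+CW^2/a$. Combining these estimates,
$$\boxed{\ \delta/2=\mathbb E\cos\omega S\le C\big(W/\ell+W^2/a\big).\ }$$
Hence $W\ge ca/\ell=c\,\delta^{(1+\beta)/(2+\beta)}$ for every $\nu\in\mathcal I$. In particular, $q$ is not invariant and $R(q)>0$. Letting $\ell\to\infty$ proves (a).

**Part 2: Reduction to a density on one closed orbit.** Since $R$ is bounded, it suffices to prove (b) for $\alpha=(1+\beta)/(2+\beta)$ with $1<\beta<\beta(\overline D)$.

Let $\bar q=\int_0^1\mathcal P_sq\,ds$. Convexity of $W_2^2$ gives $W_2(q,\bar q)\le R(q)$. It remains to prove $\mathcal E(\bar q)\le CW_2(q,\mathcal P_1q)^\alpha$. By continuity, we may assume that $q$ is uniform on a finite list of points.

An optimal coupling of $\mathcal P_1q$ and $q$ is then a permutation. Its cycles express $\bar q$ as a mixture of normalized occupation measures of closed chains of unit arcs. The function $\mathcal E^2$ is convex, and $z\mapsto z^\alpha$ is concave. It therefore suffices to show that
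$$\mathcal E(\mu_x)\le C\varepsilon^\alpha\tag{7}$$
whenever $\mu_x$ is the normalized occupation measure of one chain of $N$ unit arcs in $\mathcal X$ with $\sum e_j^2\le\varepsilon^2N$. We may assume that $\varepsilon>0$ is small.

Fix a small $\eta>0$, specified below. Since $\Lambda$ is an attractor, there are $L$ and $\eta'\le\eta$ such that any arc whose preceding $L$ jumps are at most $\eta'$ lies within $\eta$ of $\Lambda$. Delete the $L$ arcs following each jump larger than $\eta'$. By transitivity and compactness, each gap can be bridged by an orbit arc in $\Lambda$ of duration between $1$ and $C(\eta)$, with jumps at most $2\eta$.

There were at most $\varepsilon^2N/\eta'^2$ large jumps. The modification thus changes $\mu_x$ by $O(\varepsilon^2)$ in total variation, and hence by $O(\varepsilon)$ in $W_2$. The new chain has duration $T$ and satisfies $\sum e_j^2\le C\varepsilon^2T$.

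Jump times are $1$-separated. The right side of Eq. 2 therefore has supremum at most $C\max e_j$ and squared $L^2$ norm at most $C\sum e_j^2$. Apply Lemma 1(i) and write $(\phi^{-1})'=1+g$. We find that $\mu_x$ is within $C\varepsilon$ of $T^{-1}\gamma_\sharp[(1+g)\,dt]$, where
$$\|g\|_\infty\le C_1\eta,\qquad \int g^2\,dt\le C\varepsilon^2T,\qquad\int(1+g)\,dt=T.\tag{8}$$
The constant $C_1$ does not depend on $\eta$. We choose $\eta\le\eta_0/2$ small enough that $C_1\eta\le\min(1/2,c_0/4)$, with $c_0$ from Proposition 1(b).

**Part 3: Repeating and skipping loops produces invariant measures.** Put $\ell=\varepsilon^{-1/(2+\beta)}$ and $a=\ell^{-\beta}$. Traverse $\gamma$ several times if necessary, multiplying $T$ accordingly. Cut its time circle into consecutive blocks $I_k$, $k\in\mathbb Z/K\mathbb Z$, with lengths in $[\ell,2\ell]$. Then $K\le CT/\ell$. In each block choose loops from Proposition 1(b), and let $A_k$ be their union. Thus $|A_k|\ge c_0\ell$.

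For $m\in\mathbb R^K$ with $\|m\|_\infty\le c_0\ell$, form a random closed chain. Modify block $k$ independently with probability $|m_k|/|A_k|$:

- If $m_k>0$, traverse each of its loops twice.
- If $m_k<0$, skip each of its loops.

Each affected loop creates one jump. By Eq. 4, its size is at most $\sqrt{a\ell}$, which is below $\eta_0$ for small $\varepsilon$ because $\beta>1$. All arcs have duration at least $1$. Since loops have length at least $1$, the jumps in a modified block $k$ satisfy
$$\sum e_j^2\le a|A_k|,\qquad\sum e_j\le\sqrt a\,|A_k|.\tag{9}$$

Write the chain as $\gamma(p(t))$, where $p(t)$ is its position on the original circle. For each of the finitely many possible chains, fix a closed orbit $\tilde\gamma$ and a reparameterization $\tilde\phi$ from Lemma 1(i). Define
$$\nu_m:=\mathbb E[\tilde\gamma_\sharp dt],\qquad\sigma_m:=\mathbb E[p_\sharp(\tilde\phi'\,dt)].$$
These nonnegative measures have equal mass, and $\nu_m$ is invariant. We extend $W_2$ to measures of equal mass by using unnormalized couplings. Couple $\gamma(p(t))$ to $\tilde\gamma(\tilde\phi(t))$ with weight $\tilde\phi'\,dt$. Equations 2 and 9 give
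$$W_2^2(\gamma_\sharp\sigma_m,\nu_m)\le C\,\mathbb E\sum e_j^2\le Ca\|m\|_1.\tag{10}$$

By construction,
$$\sigma_m=dt+\sum_k\frac{m_k}{|A_k|}\mathbf 1_{A_k}\,dt+\rho_m,\qquad\rho_m:=\mathbb E[p_\sharp((\tilde\phi'-1)\,dt)].$$
The chain visits the blocks in order and spends at least unit time in each. Equations 2 and 9 therefore also give
$$|\rho_m|(I_k)\le C\sqrt a\sum_{k'}e^{-c|k-k'|}|m_{k'}|.\tag{11}$$

**Part 4: Matching the block masses.** Let $m_k^0=\int_{I_k}g\,dt$. By Eq. 8,
$$\|m^0\|_\infty\le c_0\ell/2,\qquad\|m^0\|_2^2\le\sum_k\Big(\int_{I_k}|g|\,dt\Big)^2\le C\ell\varepsilon^2T.$$
The map $m\mapsto m^0-(\rho_m(I_k))_k$ is continuous, since the probability of each chain is continuous in $m$. For small $a$, Eq. 11 shows that it preserves the compact convex set
$$\{m:\|m\|_\infty\le2\|m^0\|_\infty,\ \|m\|_2\le2\|m^0\|_2\}.$$
Brouwer's theorem provides a fixed point $m$. At this point $\sigma_m(I_k)=\int_{I_k}(1+g)\,dt$ for every $k$. In particular, $\nu_m/T\in\mathcal I$. Also $\|m\|_1\le\sqrt K\|m\|_2\le C\varepsilon T$.

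Let $B_k$ be the total variation norm of $\sigma_m-(1+g)\,dt$ on $I_k$. The preceding bounds give $\sum B_k^2\le C\ell\varepsilon^2T$. On $I_k$, the two distribution functions differ by at most $B_k$, and one has slope at least $1/2$. Their monotone coupling thus moves points by at most $2B_k$. Each block has mass at most $3\ell$, so the total squared cost is at most $C\ell^2\varepsilon^2T$.

Since $\gamma$ has bounded speed, combining this with Eq. 10 yields
$$\boxed{\ \mathcal E(\mu_x)^2\le C\big(\varepsilon^2\ell^2+\varepsilon\ell^{-\beta}\big)\le C\varepsilon^{2(1+\beta)/(2+\beta)}.\ }$$
This proves Eq. 7 and completes (b). ∎

### A.1 Volume-preserving Anosov flows

*Proof of Corollary 1.* Volume preservation and connectedness make the flow transitive, so $\Lambda=M$ is an attractor. The proof above uses $\underline D$ and $\overline D$ only through Proposition 1. A smooth time change preserves orbits and multiplies durations by bounded factors. The conclusions of that proposition therefore transfer across time changes, with constants absorbed by an arbitrarily small change in $\beta$. It suffices to find time changes for which $\underline D$ and $\overline D$ approach $3$.

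Both $E^s$ and $E^u$ are lines. Let $J_t=\|D\Phi^t|_{E^u}\|$, and choose $T$ so large that the continuous function $f=T^{-1}\log J_T$ is positive. The cocycle identity gives
$$\log J_t=\int_0^tf\circ\Phi^s\,ds+O(1).$$
By volume preservation, $\|D\Phi^t|_{E^s}\|$ is comparable to $1/J_t$.

Choose a smooth $\psi>0$ with $|f/\psi-1|\le\xi$. The flow of $F/\psi$ is Anosov and preserves a smooth volume (Fisher & Hasselblatt, 2019). Its action on $TM/\mathbb RF$ is the original action in the new time $\int\psi\,dt$. All four of its rates thus lie in $[1-\xi,1+\xi]$. Ruelle's inequality bounds its topological entropy above by $1+\xi$. Pesin's formula for the volume bounds it below by $1-\xi$. Let $\xi\to0$. ∎

## B PROOF OF PROPOSITION 1

### B.1 Repetitions in words

Two positions in a word *$k$-match* if the $k$ letters starting at them agree.

**Lemma 2.** *Fix $\kappa>0$ and put $\beta_0=(1-e^{-\kappa})^{-1}$.*

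*(a) Let $\beta>\beta_0$, and let $b$ be sufficiently large. There are cyclic words of arbitrarily large length $N$, on at most $e^{\kappa b}$ letters, such that for every $k$ any two distinct $k$-matching positions satisfy $|i-i'|\le N^\beta e^{-bk}$.*

*(b) Let $1<\beta<\beta_0$ and $b>0$, and put $n=\lceil(\beta/b)\log N\rceil$. In an infinite word on at most $e^{\kappa b}$ letters, call $i\in[0,N)$ good if, for some $k\le n$, it $k$-matches some $i'\in[0,N)$ with $|i-i'|\ge n^2e^{b(n-k)}$. For large $N$, at least $cN$ positions are good, uniformly over words.*

*Proof of (a).* Choose integers $2\le J_0\le J$ such that
$$\sum_{j=J_0}^J\frac1j<\kappa,\qquad\frac{J+1}{J-J_0+1}<\beta.$$
This is possible by taking $J$ large and $J_0/J$ near a point of $(e^{-\kappa},1-1/\beta)$. Let $B$ be the least multiple of $J!$ with $B\log2\ge b$. For large $n$, put
$$m=Bn(J-J_0+1),\qquad P=J!\,n,\qquad N=P2^m.$$

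List the $m$-bit strings $G_0,\dots,G_{2^m-1}$ in reflected Gray order. Cyclically consecutive strings differ in one bit, and strings with a given prefix have consecutive indices. Split each string, from left to right, into registers $J_0,\dots,J$ of $Bn$ bits each. Split register $j$ into $jn$ groups of $B/j$ bits.

The letter at position $i\in\mathbb Z/N\mathbb Z$ records:

- the clock value $\lfloor i/n\rfloor\bmod 2(J!)$;
- for each $j$, group number $i\bmod jn$ of register $j$ of $G_{\lfloor i/P\rfloor}$.

The alphabet has size $2(J!)\,2^{B\sum1/j}$, which is at most $e^{\kappa b}$ for large $b$.

Suppose $i\ne i'$ $k$-match, and let $j=\min(J,\lfloor k/n\rfloor)$. We claim that
$$|i-i'|<2P\,2^{Bn(J-j)}.\tag{12}$$
For $j<J_0$, the right side exceeds $N$. For $j\ge J_0$, the common window contains a clock tick, so $i\equiv i'\pmod{2P}$. Its first $jn\le P$ letters contain every group of registers $J_0,\dots,j$, at known places. Read each group at its first occurrence. These groups come from at most two consecutive Gray strings, which differ in one bit. The assembled string is therefore a prefix of one of them.

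Exactly $2^{Bn(J-j)}$ consecutive strings have this prefix. Both $\lfloor i/P\rfloor$ and $\lfloor i'/P\rfloor$ thus lie in one cyclic interval of $2^{Bn(J-j)}+1$ indices. This proves Eq. 12.

If $j=J$, Eq. 12 and the congruence force $i=i'$. Hence $j<J$ and $k<(j+1)n$. For large $n$,
$$|i-i'|\le2P\,2^{Bn(J+1)}2^{-Bk}\le N^\beta e^{-bk}.\qquad∎$$

*Proof of (b).* Put $x_0=1-1/\beta$. Since $\log(1/x_0)>\kappa$, we can fix $x_0<x_1<\dots<x_J<1$ with
$$\sum_{j=1}^J\frac{x_j-x_{j-1}}{x_j}>\kappa.\tag{13}$$
Let $k_j=\lfloor x_jn\rfloor$. Take nested partitions of the positions in $[0,N)$ into intervals, with lengths comparable to $e^{b(n-k_j)}$ at level $j$. Level $0$ can be the trivial partition, because $e^{b(n-k_0)}$ is comparable to $N$.

Let $U$ be a uniform position, $Z_j$ its interval at level $j$, and $Y_k$ the length-$k$ word starting at $U$. With $H$ denoting Shannon entropy,
$$H(Z_j\mid Z_{j-1})=bn(x_j-x_{j-1})+O(1).$$
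Let $p$ be the fraction of good positions. If $U$ is not good, it lies within $n^2e^{b(n-k_j)}$ of the first occurrence of $Y_{k_j}$. This leaves $O(n^2)$ possibilities for $Z_j$. Consequently,
$$H(Z_j\mid Y_{k_j})\le p\log N+O(\log n).$$
The chain rule now gives
$$H(Y_{k_j}\mid Z_{j-1})\ge H(Y_{k_j}\mid Z_j)+bn(x_j-x_{j-1})-Cpn-o(n).\tag{14}$$

Condition on $Z_{j-1}$ and extend the word on that interval periodically. Read from $U$, this extension is a stationary process, so its block entropy per letter is nonincreasing in the block length. For $k\le n$, periodization changes $Y_k$ with probability exponentially small in $n$. By Fano's inequality, it changes the entropy by $o(1)$. Therefore
$$\frac{H(Y_{k_{j-1}}\mid Z_{j-1})}{k_{j-1}}\ge\frac{H(Y_{k_j}\mid Z_{j-1})}{k_j}-o(1).$$
Combine this with Eq. 14 and sum over $j$. We obtain
$$\boxed{\ \kappa b\ge\frac{H(Y_{k_0})}{k_0}\ge b\sum_{j=1}^J\frac{x_j-x_{j-1}}{x_j}-Cp-o(1).\ }$$
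Equation 13 forces $p\ge c>0$. ∎

### B.2 From words to orbits

In both parts, we define $\chi$ from chosen rates by $1/\chi=1/\chi_s+1/\chi_u$. We apply Lemma 2 with $\kappa=h'/(2\chi)$ and $b=2\chi\tau$.

**Part 1: Self-avoiding orbits.** Choose $h'<h$, $\chi_s>\lambda_s^+$, $\chi_u>\lambda_u^+$, and $\beta'$ such that $(1-e^{-\kappa})^{-1}<\beta'<\beta$. Take a suspension from Lemma 1(iii) with $\tau$ large. Let $\gamma$ be the closed orbit coded by a word from Lemma 2(a), with exponent $\beta'$. Its period $\ell$ is comparable to $N$.

Decrease the constant $\zeta$ of Appendix A below one tenth of the minimum roof. By compactness, there is $\eta>0$ with the following property. Any point of the suspension within $\eta$ of a base point $y$ crosses the base at a time in $[-\zeta,\zeta]$, with the same current letter as $y$.

Let $r=|\gamma(s)-\gamma(t)|$. If $r$ exceeds a fixed small constant, Eq. 3 holds for large $\ell$ because $\beta>1$. Suppose $r$ is smaller. For a large fixed $T$, the maps $\Phi^T$ and $\Phi^{-T}$ expand small distances in $\Lambda$ by at most $e^{\chi_uT}$ and $e^{\chi_sT}$, respectively. Thus $\gamma(s+v)$ and $\gamma(t+v)$ remain $\eta$-close for
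$$-\chi_s^{-1}\log(1/r)+C\le v\le\chi_u^{-1}\log(1/r)-C.$$

Away from the ends of this interval, their base crossings pair off in order, within time $\zeta$ and with equal letters. We obtain $k$-matching positions $i,i'$ with
$$k\ge\frac{\log(1/r)}{\chi\tau}-C,\qquad|s-t|\le\tau|i-i'|+\zeta.$$
When $r=0$, we may take $k$ arbitrarily large, which forces $i=i'$. If $i=i'$, then $|s-t|\le\zeta$ and so $|s-t|\le Cr$. Otherwise,
$$|s-t|\le2\tau N^{\beta'}e^{-bk}\le CN^{\beta'}r^2\le\ell^\beta r^2.$$
This proves Proposition 1(a).

**Part 2: Disjoint loops.** Choose $h'>h$, $\chi_s<\lambda_s^-$, $\chi_u<\lambda_u^-$, and $\beta'$ such that $\beta<\beta'<(1-e^{-\kappa})^{-1}$. By the definition of topological entropy, for a large integer $\tau$ we can partition $\Lambda$ into at most $e^{h'\tau}$ sets whose points stay $\eta_1$-close during $[0,\tau]$.

Let letter $i$ name the set containing $\gamma(T_i)$, where $T_i=\ell/4+i\tau$. Apply Lemma 2(b) with exponent $\beta'$ and $N=\lfloor\ell/(2\tau)\rfloor$.

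Suppose $i$ is good, with partner $i'$ and length $k$. The corresponding orbits stay $\eta_1$-close for time $k\tau$. Apply Lemma 1(ii) at the integer nearest to $k\tau\chi/\chi_s$. This gives times $s=T_i+O(n)$ and $t=T_{i'}+O(n)$ with
$$|\gamma(s)-\gamma(t)|^2\le Ce^{-bk}\le CN^{-\beta'}|i-i'|\le\ell^{-\beta}|s-t|.$$
The last step uses $|i-i'|\ge n^2$, which makes $|s-t|$ comparable to $|i-i'|$.

For the same reason, the concentric triple of the interval between $s$ and $t$ contains $[T_i,T_{i+1}]$. These triples therefore cover a set of length at least $c\ell$. The finite Vitali lemma selects disjoint triples of total length at least $c\ell/3$. Their middle thirds are the required loops. They have lengths and mutual distances at least $cn^2$, and they lie within $O(n)$ of $[\ell/4,3\ell/4]$. This proves Proposition 1(b). ∎

## C PROOF OF LEMMA 1

**Parts (i) and (ii).** Both parts compare points $x_i\in M$ and $y_i\in\Lambda$, $0\le i\le n$, satisfying
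$$y_{i+1}=\Phi^{d_i+s_i}(y_i),\quad|x_{i+1}-\Phi^{d_i}(x_i)|=e_i,\quad d_i\in[1,2],\quad|x_i-y_i|,|s_i|\le r.$$
In (ii) these are given, with $d_i=1$ and $e_i=0$. In (i), subdivide the arcs into pieces with durations $d_i\in[1,2]$ and initial points $x_i$. The periodic shadowing lemma for basic sets states that, for every $r>0$, a cyclic sequence $(y_i,s_i)$ as above exists once $\eta_0$ is small enough (Bowen, 1972; Fisher & Hasselblatt, 2019).

Slide each $y_i$ along its orbit by time $O(r)$ until $z_i=\exp_{y_i}^{-1}(x_i)$ lies in $E^s\oplus E^u$, and update $s_i$ accordingly. The intermediate value theorem, applied to the component along $F$, provides such a time. Put $w_i=|z_i|+|s_i|=O(r)$, with $s_n=0$. Taylor's formula gives
$$z_{i+1}=D\Phi^{d_i+s_i}(y_i)z_i-s_iF(y_{i+1})+O(e_i+rw_i).$$

Fix positive rates $\chi_s<\lambda_s^-$ and $\chi_u<\lambda_u^-$. Define $k(j)=e^{-\chi_sj}$ for $j\ge0$ and $k(j)=e^{-\chi_u|j|}$ for $j<0$. Define $\tilde k$ in the same way with slightly larger rates, still below $\lambda_s^-$ and $\lambda_u^-$.

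Project the recurrence onto the splitting. The flow component gives $|s_i|\le C(e_i+rw_i)$. Iterating the stable component forward and the unstable component backward gives, for small $r$,
$$w_i\le Cr\big(k(i)+k(i-n)\big)+C\sum_j\tilde k(i-j)(e_j+rw_j).$$
Since $\tilde k*k\le Ck$, a Neumann series absorbs the terms $rw_j$ when $r$ is small. Hence
$$w_i\le Cr\big(k(i)+k(i-n)\big)+C\sum_jk(i-j)e_j.$$
This proves (ii). For (i), unroll the cycle and send both endpoints to infinity. Let $\phi$ map piece $i$ affinely onto the time interval from $y_i$ to $y_{i+1}$. On that piece, the left side of Eq. 2 is at most $Cw_i$.

**Part (iii).** We use the horseshoe theorem for flows (Katok, 1980; Lian & Young, 2012; see also Li et al., 2020). It gives, for $h'<h$, an invariant subset of $\Lambda$ with entropy greater than $h'$ that is conjugate to a suspension of a full shift under a continuous roof.

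By the variational principle and Abramov's formula, this shift has an ergodic measure whose entropy $H$ and mean roof $\bar r$ satisfy $H>h'\bar r$. The Shannon–McMillan–Breiman and ergodic theorems provide $e^{L(H-o(1))}$ words of length $L$ with roof sums $L(\bar r+o(1))$.

In each word, insert the letter $1$ after every $\lfloor\sqrt L\rfloor$ letters and at the end. Then add the prefix $0^{2\lfloor\sqrt L\rfloor}1$. By uniform continuity of the roof, each new word has roof sum $L(\bar r+o(1))$, uniformly over concatenations containing it. The prefixes make all concatenations uniquely parsable. They therefore form a suspension of the full shift on the new words. Its roof is at most $\tau=L(\bar r+o(1))$, and for large $L$ it has at least $e^{h'\tau}$ letters. ∎
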